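\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\IZV}{I_{\mathrm{ZV}}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Optimal Post-Processing of Biased Samples\\ and the Bernstein--von Mises Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation of a posterior mean from biased samples is studied in high dimension $d$.
The $n$ samples are independent, their unknown density is within a constant factor of the posterior, and the posterior is accessed only through its score at the samples, as in post-processing based on Stein's method.
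For strongly log-concave posteriors with $N=d^\alpha$ data, $\alpha>1$, and sufficiently many bounded derivatives, the minimax error at $n=d^\ell$ is shown to be $n^{-(\alpha-1)/2+o(1)}$ as first $d$ and then $\ell$ tend to infinity.
In this regime, bias can be corrected at the Monte Carlo rate, up to a fixed power of $d$, if and only if $\alpha\ge2$.
This exponent is also the threshold for the Bernstein--von Mises approximation.
For bounded perturbations of a Gaussian with finitely many bounded derivatives, the minimax error is found up to constants for large $d$ and all $n\le e^{d/100}$, and its bias term decays no faster than a power of $\log n$.
The same lower bound applies to every error diagnostic that is valid over this class.
Semi-exact polynomial control variates attain the rates in both settings.
\end{abstract}

\section{Introduction}

Let $p$ be a posterior density on $\mathbb R^d$, known up to normalisation, and suppose that we wish to compute
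\[
I(f)=\int f(x)p(x)\dd x .
\]
Many samplers return states $x^{(1)},\dots,x^{(n)}$ whose density $q$ is close to $p$, but is neither equal to $p$ nor available in closed form.
Short parallel Markov chains and implicit generative models are examples.
The sample average of $f$ then converges to the wrong value, and importance weights cannot be evaluated.

Stein's method offers a remedy that needs only the score $\nabla\log p$ at the sampled states.
It underlies zero variance control variates \citep{AC,Mira}, control functionals \citep{OGC}, Stein importance sampling \citep{LL,HSR} and Stein thinning \citep{Riabiz}.
The semi-exact control functional of \citet{South} combines a polynomial component with a kernel component.
Those authors proved that it integrates low order polynomials exactly in the Bernstein--von Mises limit.
Separately, they proved that its error is $O_P(n^{-1/2})$ even when $q\ne p$, under regularity conditions and for integrands in a space determined by the kernel.
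They also proposed an error diagnostic, whose general reliability they left open.
The constant in their rate depends on $p$, $f$ and $d$ through a kernel norm.
The rate therefore does not reveal whether bias can be removed in high dimension with a feasible number of samples, or whether approximate normality matters for this purpose.

In this paper we answer these questions in the minimax sense, over all methods that use only the states and their scores.
The samples are independent, $q/p$ is bounded above and below, and the lower bounds concern the simplest integrand, $f(x)=x_1$.
There are two main results.
The first treats smooth, strongly log-concave posteriors based on $N=d^\alpha$ data.
When $n$ is a large power of $d$, the optimal exponent of $n$ is $-(\alpha-1)/2$.
This crosses the Monte Carlo exponent at $N=d^2$, which is also where Gaussian approximation of these posteriors becomes valid \citep{Kat}.
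The second treats bounded perturbations of a Gaussian with a fixed number of bounded derivatives.
Here we find the optimal error up to constants.
For example, with two bounded derivatives and large $d$, a small fixed error $\epsilon$ requires $d^{\Theta(\epsilon^{-2})}$ samples, whereas $O(\epsilon^{-2})$ would suffice if $p/q$ could be evaluated.
In both cases the polynomial component alone attains the rate.

Earlier rates for control variates and functionals, such as those of \citet{OCBG} and \citet{PS}, concern a fixed dimension.
So do the upper bounds of \citet{LZ} for biased samples and the minimax bounds of \citet{Blanchet} for a known measure.
\citet{KK} approximate posterior expectations to high order when $N=d^\alpha$, $\alpha>1$, using derivatives at the mode, which a post-processor does not have.
To our knowledge, the high-dimensional minimax error of score-based bias correction has not previously been determined.

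Several of our ideas have precedents elsewhere.
That an unknown sampling density can bring a curse of dimension to the estimation of a mean goes back to \citet{RR}.
Priors that correlate this density with a regression function were used by \citet{RTLV}, and the product form of the bias of least squares is familiar from the same literature \citep{NR}.
The high order cancellation in Appendix~\ref{app:low1} is a form of moment matching, related to the analysis of regression with unknown covariance by \citet{KV}.
The scale $\log n/\log d$, and random polynomials as hard instances, appear in the work of \citet{BK} on learning Lipschitz functions from noisy data.
In our problem the integrand is known and the observations are noiseless gradients, so the bias must be hidden from all $d$ components of the score at once.

Section~\ref{sec:methods} defines the estimator and the two classes of problems, Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their scope.
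The main proofs are in the supplementary material.

\section{Methods}\label{sec:methods}

Write $\gamma$ for the standard Gaussian density, $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a tensor, and $\|\cdot\|_\op$ for the norm of a tensor as a multilinear form.
Let $\|u\|_{C^j}=\max_{0\le i\le j}\sup_x\|\nabla^iu(x)\|$.

\subsection{Semi-Exact Control Variates}

Let $\cL g=\Delta g+\nabla\log p\cdot\nabla g$ be the Langevin Stein operator, and let $\mathcal P^r$ be the polynomials of degree at most $r$ with no constant term.
All targets below have Gaussian tails and scores of linear growth.
Integration by parts then gives $I(\cL g)=0$ and $I(g\cL g)=-I(\|\nabla g\|^2)$ for polynomial $g$.
Hence
\[
\cF_r=\mathrm{span}\{1\}\oplus\cL\mathcal P^r
\]
has dimension $m=\binom{d+r}{r}$.
Let $f_n=c_n+\cL g_n$ be the least squares fit to $f$ from $\cF_r$ at the sampled states.
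The \emph{zero variance} estimator is
\[
\IZV(f)=I(f_n)=c_n ,
\]
which we set to zero if the fit is not unique.
When the fit is unique the estimator is exact on $\cF_r$.
It is the member of the family of \citet{South} that has no kernel component.

\subsection{Post-Processing and Minimax Error}

Let $x^{(1)},\dots,x^{(n)}$ be independent with density $q$.
A \emph{post-processor} is any measurable, possibly randomised, function $\hat I$ of the data
\[
\big(x^{(i)},\nabla\log p(x^{(i)})\big)_{i=1}^n .
\]
For $f(x)=x_1$ this includes each of the Stein methods cited above, with any kernel and any tuning based on these data.
Given a class $\cC$ of pairs $(p,q)$, the \emph{minimax error} is
\[
\cR_n(\cC)=\inf\Big\{\epsilon:\ \text{some }\hat I\text{ has }\sup_{(p,q)\in\cC}\mathbb P\big(|\hat I-I(x_1)|>\epsilon\big)\le\tfrac14\Big\}.
\]
Our lower bounds use the standard method of two fuzzy hypotheses \citep{Tsy}.

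\begin{lemma}\label{lem:fuzzy}
Let $\epsilon>0$ and $b\in\mathbb R$.
Consider two priors on $\cC$, such that $I(x_1)\le b$ with probability at least $0.95$ under the first and $I(x_1)\ge b+3\epsilon$ with probability at least $0.95$ under the second.
If the two marginal laws of the data are within $0.1$ in total variation, then $\cR_n(\cC)\ge\epsilon$.
\end{lemma}

\noindent Indeed, if $\cR_n(\cC)<\epsilon$ then some event $\{\hat I>b+\epsilon\}$ has probability at most $0.3$ under the first law and at least $0.7$ under the second.

\subsection{Two Classes of Problems}

A posterior based on $N$ data has the form $e^{-NV(v)}$.
We use the variable $x=\sqrt N v$, so that errors are measured on the scale of a posterior standard deviation.
The class $\cC_{\rm post}$ of \emph{regular posteriors} consists of the pairs
\[
p(x)\propto\exp\{-NV(x/\sqrt N)\},\qquad q\propto p\,e^{U},
\]
such that, everywhere on $\mathbb R^d$,
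\[
\nabla^2V\succeq\tfrac12\Id,\qquad \|\nabla^jV\|_\op\le B\quad(2\le j\le J),\qquad |U|\le\tau .
\]
For such posteriors the total variation error of the Laplace approximation is in general of order $d/\sqrt N$ \citep{Kat}.
We therefore call $N=d^2$ the \emph{Bernstein--von Mises threshold}.

The second class has no large parameter $N$.
The class $\cC_{\rm pert}$ of \emph{perturbed Gaussians} consists of the pairs
\[
p\propto\gamma\,e^{W},\qquad q\propto p\,e^U,\qquad \|W\|_{C^{s+1}}\le B,\qquad\|U\|_{C^t}\le\tau .
\]
Here $s$ is the smoothness of the score, $t$ is the smoothness of the sampling bias, and $\tau=0$ corresponds to exact sampling.
If $s\ge1$ and $B\le1/2$, every target in this class is log-concave with condition number at most three.

\section{Theoretical Properties and Convergence Assessment}\label{sec:theory}

\subsection{Bias Correction for Regular Posteriors}

\begin{theorem}\label{thm:post}
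Fix $\alpha>1$, $B\ge2$, $\tau\in(0,1]$ and integers $J\ge\ell\ge4$.
Let $N=d^\alpha$ and $n=d^\ell$.
Then, for all sufficiently large $d$,
\[
d^{-6\alpha\sqrt\ell}\;n^{-(\alpha-1)/2}\ \le\ \cR_n(\cC_{\rm post})\ \le\ d^{3\alpha/2}\;n^{-(\alpha-1)/2}.
\]
The upper bound is attained by $\IZV$ with $r=\ell-3$.
It holds for each integrand $f(x)=\sqrt NF(x/\sqrt N)$ with $\|\nabla^jF\|_\op\le1$ for $1\le j\le\ell$.
The lower bound still holds if the post-processor is also given the values $V(x^{(i)}/\sqrt N)$.
\end{theorem}

\noindent Appendices~\ref{app:up1} and~\ref{app:low1} contain the proof.
The two prefactors equal $n^{-6\alpha/\sqrt\ell}$ and $n^{3\alpha/(2\ell)}$, so the exponents agree as $\ell\to\infty$.
Comparison with $n^{-1/2}$ gives the threshold.

\begin{corollary}
Consider the setting of Theorem~\ref{thm:post}.
If $\alpha\ge2$, then $\cR_n(\cC_{\rm post})\le d^3n^{-1/2}$ for all $J\ge\ell\ge4$ and all large $d$.
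If $1<\alpha<2$, then for every $K$ there is an $\ell$ such that $\cR_n(\cC_{\rm post})\ge d^Kn^{-1/2}$ for all $J\ge\ell$ and all large $d$.
\end{corollary}

The upper bound reflects a simple trade-off: each additional polynomial order multiplies the error by $(d/N)^{1/2}$ and the required sample size by $d$.
For the lower bound, we hide a shift of the posterior mean behind a random spherical harmonic with $M$ coefficients, and let $q$ favour states at which the harmonic cancels the shift.
Cancellation within each single observation gives a bound only for $n\ll\sqrt M$, which would lose a factor of two in the exponent.
We therefore split the harmonic into $k$ independent parts and weight them so that the shift cancels to order $k$ in the Gram matrix of the whole sample.
This allows $n$ to be nearly as large as $M$.

\subsection{Bias Correction and Variance Reduction at Finite Smoothness}

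For the second class the relevant scale is
\[
R=\min\{r\in\{1,2,\dots\}:\ (d/r)^r\ge n\}.
\]
If $d$ is large and $n\le e^{d/100}$, then $R\le d/400$ and $\log n/\log d\le R\le1+\log n$.
If also $\log n\le\sqrt d$, then $R\le1+2\log n/\log d$.

\begin{theorem}\label{thm:pert}
Fix $B>0$ and integers $s\ge1$ and $0\le t\le s$.
There are positive constants $c$, $C$ and $d_0$, depending only on $s$ and $B$, such that for all $d\ge d_0$, $1\le n\le e^{d/100}$ and $\tau\in[0,1]$,
\[
c\rho\le\cR_n(\cC_{\rm pert})\le C\rho,\qquad\rho=R^{-s/2}\big(n^{-1/2}+\tau R^{-t/2}\big).
\]
The upper bound is attained by $\IZV$ with $r=\lfloor(R-1)/20\rfloor$.
It holds for each integrand with $\|\nabla^jf\|\le1$ for $1\le j\le s$.
\end{theorem}

\noindent Appendices~\ref{app:up2} and~\ref{app:low2} contain the proof.
The sample average has error $O(n^{-1/2}+\tau)$ on this class.
The best post-processor improves each of these two terms, but by no more than a power of $\log n$.
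The order $r$ that achieves this does not depend on $s$, $t$, $B$ or $\tau$.
Taking $s=1$ and $t=0$, with $\tau>0$ fixed, gives the sample size $d^{\Theta(\epsilon^{-2})}$ quoted in the introduction.

\subsection{A Limit on Diagnostics}

The diagnostic of \citet{South} is computed from the states, scores and integrand values, and is meant to bound the error.
The next result applies to every statistic of this kind.

\begin{corollary}\label{cor:diag}
In the setting of Theorem~\ref{thm:pert}, let $\hat I$ and $\hat D$ be post-processors with $\mathbb P(|\hat I-I(x_1)|\le\hat D)\ge0.9$ for every pair in $\cC_{\rm pert}$.
Then there is a pair in $\cC_{\rm pert}$ with $q=p$ for which $\mathbb P(\hat D\ge c\rho)\ge1/2$.
\end{corollary}

\noindent The proof is at the end of Appendix~\ref{app:low2}.
For this pair the sample average has error $O(n^{-1/2})$, yet with probability at least $1/2$ the diagnostic reports at least $c\tau(1+\log n)^{-s}$.
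So for fixed $\tau>0$ and large $n\le e^{d/100}$, a diagnostic cannot both guard against bias and reliably recognise Monte Carlo accuracy over this class.
The behaviour of diagnostics as $n\to\infty$ with $d$ fixed is a separate question, which we do not address.

\section{Discussion}\label{sec:disc}

Our results connect the two properties established by \citet{South}.
For regular posteriors in high dimension, bias correction at the Monte Carlo rate becomes possible at the same power of $d$ as Gaussian approximation, and semi-exactness alone delivers it.
A kernel or neural component cannot improve the limiting exponent in Theorem~\ref{thm:post} or the order in Theorem~\ref{thm:pert}.
Such a component may still help on an individual problem, or when $n$ is exponentially large in $d$.

The results have several limitations.
They are worst-case statements, and the constants have not been optimised.
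Theorem~\ref{thm:post} leaves a gap of $d^{O(\alpha\sqrt\ell)}$ at fixed $\ell$, and its upper bound assumes global strong convexity.
The lower bounds apply to any family of Markov chains that includes independent sampling from each $q$ in the class.
They do not apply to methods that exploit a known transition kernel, use Hessians, or evaluate the target at new states.
Whenever the Monte Carlo rate is required below the threshold, some such additional information, or additional structure in $p$ or $q$, is necessary.

\begin{thebibliography}{99}\small
\bibitem[Adler and Taylor(2007)]{AT} Adler, R.~J. and Taylor, J.~E. (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem[Assaraf and Caffarel(1999)]{AC} Assaraf, R. and Caffarel, M. (1999). Zero-variance principle for Monte Carlo algorithms. \emph{Phys. Rev. Lett.} 83.
\bibitem[Bakry et~al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
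\bibitem[Bizeul and Klartag(2025)]{BK} Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem[Blanchet et~al.(2023)]{Blanchet} Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.
\bibitem[Carbery and Wright(2001)]{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8.
\bibitem[Hodgkinson et~al.(2020)]{HSR} Hodgkinson, L., Salomone, R. and Roosta, F. (2020). The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266.
\bibitem[Katsevich(2023)]{Kat} Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.
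\bibitem[Katsevich and Katsevich(2026)]{KK} Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\bibitem[Kong and Valiant(2018)]{KV} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\bibitem[Lam and Zhang(2021)]{LZ} Lam, H. and Zhang, H. (2021). Doubly robust Stein-kernelized Monte Carlo estimator: simultaneous bias-variance reduction and supercanonical convergence. arXiv:2110.12131.
\bibitem[Liu and Lee(2017)]{LL} Liu, Q. and Lee, J.~D. (2017). Black-box importance sampling. \emph{AISTATS}.
\bibitem[Mira et~al.(2013)]{Mira} Mira, A., Solgi, R. and Imparato, D. (2013). Zero variance Markov chain Monte Carlo for Bayesian estimators. \emph{Stat. Comput.} 23.
\bibitem[Newey and Robins(2018)]{NR} Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
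\bibitem[Oates et~al.(2019)]{OCBG} Oates, C.~J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019). Convergence rates for a class of estimators based on Stein's method. \emph{Bernoulli} 25.
\bibitem[Oates et~al.(2017)]{OGC} Oates, C.~J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79.
\bibitem[Portier and Segers(2019)]{PS} Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56.
\bibitem[Riabiz et~al.(2022)]{Riabiz} Riabiz, M., Chen, W.~Y., Cockayne, J., Swietach, P., Niederer, S.~A., Mackey, L. and Oates, C.~J. (2022). Optimal thinning of MCMC output. \emph{J. R. Stat. Soc. B} 84.
\bibitem[Robins and Ritov(1997)]{RR} Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.
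\bibitem[Robins et~al.(2009)]{RTLV} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\bibitem[South et~al.(2022)]{South} South, L.~F., Karvonen, T., Nemeth, C., Girolami, M. and Oates, C.~J. (2022). Semi-exact control functionals from Sard's method. \emph{Biometrika} 109. arXiv:2002.00033.
\bibitem[Tropp(2012)]{Tr1} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[Tropp(2016)]{Tr2} Tropp, J.~A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Material}

The constants $c,C>0$ may change from line to line and never depend on $d$.
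In Appendices~\ref{app:up1} and~\ref{app:low1} they may depend on $\alpha,\ell,J$ and $B$.
In Appendices~\ref{app:up2} and~\ref{app:low2} they depend only on $s$ and $B$, and $o(1)$ is uniform in $n$ and $\tau$ as $d\to\infty$.
Since $\tau\le1$, the $L^a(p)$ and $L^a(q)$ norms are always equivalent.
Notation introduced in an appendix is local to it.

\section{Standard Results}

\begin{enumerate}
\item[S1.] For a polynomial $P$ of degree at most $j$ and any log-concave probability measure, $\|P\|_{L^a}\le C(a,j)\|P\|_{L^1}$ for $1\le a<\infty$ \citep{CW}.
Under $\gamma$, $\|P\|_{L^4}\le3^{j/2}\|P\|_{L^2}$ by hypercontractivity \citep{BGL}.

\item[S2.] Suppose that a density is supported on a convex set, where the Hessian of its logarithm is at most $-\lambda\Id$.
Then each $1$-Lipschitz $F$ satisfies $\E e^{u(F-\E F)}\le e^{u^2/(2\lambda)}$ for real $u$, and has variance at most $1/\lambda$ \citep{BGL}.

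\item[S3.] Independent positive semi-definite $m\times m$ matrices $T_i$ satisfy
\[
\textstyle\E\|\sum_iT_i\|_\op\le2\|\sum_i\E T_i\|_\op+C\log(2m)\,\E\max_i\|T_i\|_\op
\]
\citep{Tr2}.
If $\|T_i\|_\op\le L$ and $\sum_i\E T_i\succeq\lambda\Id$, then $\sum_iT_i\succeq\frac\lambda2\Id$ with probability at least $1-me^{-\lambda/(8L)}$ \citep{Tr1}.

\item[S4.] If continuous Gaussian processes $X$ and $Y$ on a compact set have equal means and $\E(X_z-X_{z'})^2\le\E(Y_z-Y_{z'})^2$ for all $z,z'$, then $\E\max X\le\E\max Y$.
This is the Sudakov--Fernique inequality \citep{AT}.

\item[S5.] On polynomials of degree at most $r$, the norm $\|P\|_*=\sup_{\|z\|\le1}|P(z)|$ is equivalent to $\max_{j\le r}\|\nabla^jP(0)\|_\op$, with constants that depend only on $r$.
This follows by restricting to lines through the origin and polarising.
\end{enumerate}

\section{Proof of the Upper Bound in Theorem~\ref{thm:post}}\label{app:up1}

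Translating the origin does not change $\cF_r$, so we may assume that $V$ is minimised at $0$.
Then $-x\cdot\nabla\log p(x)\ge\|x\|^2/2$, and the identity $I(\cL\|x\|^{2j})=0$ gives $I(\|x\|^{2j})\le C_jd^j$ by induction on $j$.

\paragraph{Approximation.}
Put $z=x/\sqrt d$ and $\epsilon=(d/N)^{1/2}$.
In the variable $z$,
\[
\cL g=d^{-1}\Delta g-\epsilon^{-1}\nabla V(\epsilon z)\cdot\nabla g,\qquad f=\sqrt d\,\epsilon^{-1}F(\epsilon z).
\]
For $1\le i\le r$, Taylor's theorem gives
\begin{align*}
\epsilon^{-1}\nabla V(\epsilon z)&=\textstyle\sum_{j=1}^i\epsilon^{j-1}b_j(z)+O(\epsilon^i\|z\|^{i+1}),\\
\epsilon^{-1}\{F(\epsilon z)-F(0)\}&=\textstyle\sum_{j=1}^r\epsilon^{j-1}F_j(z)+O(\epsilon^r\|z\|^{r+1}).
\end{align*}
Here $b_j$ and $F_j$ are homogeneous of degree $j$ and bounded by $C$ on the unit ball, and $b_1(z)=Az$ with $A=\nabla^2V(0)\succeq\frac12\Id$.

Let $\cL_0=d^{-1}\Delta-Az\cdot\nabla$.
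If $P$ is a homogeneous polynomial of positive degree, then $g(z)=-\int_0^\infty P(e^{-uA}z)\dd u$ has the same degree, solves $-Az\cdot\nabla g=P$, and has $\|g\|_*\le2\|P\|_*$.
The operator $d^{-1}\Delta$ lowers the degree and is bounded in $\|\cdot\|_*$, by S5.
By induction on the degree, any polynomial $P$ of degree at most $i\le r$ equals $\cL_0g$ plus a constant, for some $g\in\mathcal P^i$ with $\|g\|_*\le C\|P\|_*$.

We can therefore define $g_i\in\mathcal P^i$ and constants $c_i$ recursively by
\[
\cL_0g_i=F_i+\sum_{j=2}^ib_j\cdot\nabla g_{i+1-j}-c_i,\qquad i=1,\dots,r,
\]
and $\|g_i\|_*\le C$ by S5.
Let $g=\sum_i\epsilon^{i-1}g_i$.
In $\cL g_i$, expand $\epsilon^{-1}\nabla V(\epsilon z)$ to $r+1-i$ terms.
The coefficient of $\epsilon^{i-1}$ in $\cL g$ is then $F_i-c_i$ for $i\le r$, and the remainder is at most $C\epsilon^r(1+\|z\|)^{r+1}$.
Since $\|z\|$ has bounded moments, some $f^*\in\cF_r$ satisfies
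\begin{equation}\label{eq:approx1}
\|f-f^*\|_{L^2(p)}\le C\sqrt d\,(d/N)^{r/2}.
\end{equation}

\paragraph{Least squares.}
Return to the variable $x$ and let $h=c_0+\cL g\in\cF_r$.
The integrated Bochner identity $I((\cL g)^2)=I(\|\nabla^2g\|^2)-I(\nabla g^\top(\nabla^2\log p)\nabla g)$ gives
\[
I(h^2)\ge c_0^2+I(\|\nabla^2g\|^2)+\tfrac12I(\|\nabla g\|^2).
\]
Also $|h|\le|c_0|+\sqrt d\,\|\nabla^2g\|+B\|x\|\|\nabla g\|$.
Applying S1 to the polynomials $\|\nabla^2g\|^2$ and $\|\nabla g\|^2$ shows that $\|h\|_{L^4(q)}\le H\|h\|_{L^2(q)}$ with $H=C\sqrt d$.

Let $\psi=(\psi_1,\dots,\psi_m)$ be an $L^2(q)$-orthonormal basis of $\cF_r$.
The event $\|\psi\|^2>16H^4m$ has probability at most $1/(16H^4)$.
By Cauchy--Schwarz,
\[
\E\big[\psi\psi^\top1\{\|\psi\|^2\le16H^4m\}\big]\succeq\tfrac34\Id .
\]
Since $H^4m\le Cd^{r+2}=Cn/d$, S3 shows that with probability $1-o(1)$ the empirical $L^2$ norm satisfies $\|h\|_n^2\ge\frac38\|h\|^2_{L^2(q)}$ on $\cF_r$.
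On this event the fit is unique, and $f_n-f^*$ is the empirical projection of $f-f^*$ onto $\cF_r$.
Thus
\[
|\IZV(f)-I(f)|\le\|f_n-f^*\|_{L^2(p)}+\|f-f^*\|_{L^2(p)}\le C\|f-f^*\|_n+\|f-f^*\|_{L^2(p)} .
\]
By \eqref{eq:approx1} and Markov's inequality, with probability at least $3/4$ the error is at most $C\sqrt d\,(d/N)^{(\ell-3)/2}=Cd^{3\alpha/2-1}n^{-(\alpha-1)/2}$.
\qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:post}}\label{app:low1}

Let $k=\lceil\sqrt\ell\,\rceil\ge2$, let $r$ be the even element of $\{\ell+k+3,\ell+k+4\}$, and put
\[
D=d-1,\qquad\delta=d^{-2},\qquad\mu=\delta^k .
\]
Write $x=(x_1,y)$ with $y\in\mathbb R^D$, and $\theta=y/\|y\|$.
Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^D$ and $\nabla_S$ the spherical gradient.

\subsection{Spherical Harmonics and Their Gram Matrix}

Let $Y_1,\dots,Y_M$ be an $L^2(\sigma)$-orthonormal basis of the homogeneous harmonic polynomials of degree $r$, so that $M\sim d^r/r!$.
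For $a\in\mathbb R^M$ let $G_a=M^{-1/2}\sum_ia_iY_i$.
Define a $D\times M$ matrix $\Phi(\theta)$, which records the value and gradient of $G_a$, by
\[
\Phi(\theta)a=G_a(\theta)\,\theta+\lambda^{-1}\nabla_SG_a(\theta),\qquad\lambda^2=\frac{r(r+D-2)}{D-1}\ge1 .
\]
We have $\int G_a^2\dd\sigma=\|a\|^2/M$ and $\int\|\nabla_SG_a\|^2\dd\sigma=r(r+D-2)\|a\|^2/M$.
When $a$ is standard Gaussian, the law of $G_a$ is invariant under orthogonal maps.
These facts give
\begin{equation}\label{eq:Phi}
\Phi(\theta)\Phi(\theta)^\top=\Id,\qquad\int\Phi(\theta)^\top\Phi(\theta)\dd\sigma=\frac DM\Id .
\end{equation}
The \emph{Gram matrix} $K$ of points $\theta_i$ is the matrix with blocks $\Phi(\theta_i)\Phi(\theta_j)^\top$.

\begin{lemma}\label{lem:gram}
For $4n$ independent points from $\sigma$, $\E\|K-\Id\|_\op\le Cd^{-k/2-1/4}$.
\end{lemma}

\begin{proof}
Let $e=\E\|K-\Id\|_\op$.
For a set $S$ of indices, let $\Phi_S$ stack the matrices $\Phi(\theta_i)$, $i\in S$.
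The diagonal blocks of $K-\Id$ vanish, and a given off-diagonal block lies in $S\times S^c$ with probability $1/4$ when $S$ is uniformly random.
Hence $e\le4\max_S\E\|\Phi_S\Phi_{S^c}^\top\|_\op$.

Fix $S$ and condition on the points in $S^c$.
Then $\|\Phi_S\Phi_{S^c}^\top\|_\op^2=\|\sum_{i\in S}T_i\|_\op$, where the matrices $T_i=\Phi_{S^c}\Phi(\theta_i)^\top\Phi(\theta_i)\Phi_{S^c}^\top$ are independent.
By \eqref{eq:Phi},
\[
\Big\|\sum_{i\in S}\E T_i\Big\|_\op\le\frac{4nD}M\|\Phi_{S^c}\Phi_{S^c}^\top\|_\op,\qquad\E\operatorname{tr}T_i\le\frac{4nD^2}M .
\]
As a function of $\theta$, $\|\Phi(\theta)a\|^2$ is the restriction of $G_a^2+\lambda^{-2}(\|y\|^2\|\nabla G_a\|^2-r^2G_a^2)$.
So $\operatorname{tr}T_i\ge0$ is the restriction of a homogeneous polynomial of degree $2r$.
For homogeneous polynomials, S1 passes from $\gamma$ to $\sigma$ by polar coordinates and Jensen's inequality.
Using moments of order $4\ell$, we get $\E\max_i\|T_i\|_\op\le Cd^{1/4}nD^2/M$.

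Now apply S3 and remove the conditioning.
This gives $e^2\le C(1+e)d^{5/2}n/M$.
The claim follows because $n/M\le Cd^{-k-3}$.
\end{proof}

\subsection{The Two Priors}

Partial fractions in the variable $1/u$ give the identity
\begin{equation}\label{eq:pf}
\mu+\sum_{j=1}^k\frac{j\delta\beta_j\,u}{1+j\delta u}=\frac{\mu\,(1-u)^k}{\prod_{j=1}^k(1+j\delta u)},\qquad
\beta_j=\frac{(-1-j\delta)^k}{j\prod_{1\le i\le k,\,i\ne j}(i-j)} .
\end{equation}
Note that $|\beta_j|\le C$.
The hypotheses are indexed by a sign $\varsigma=\pm1$.
From now on $a=(a_1,\dots,a_k)$ with each $a_j\in\mathbb R^M$.
Define
\[
Q(\theta)=\exp\Big\{-\frac12\sum_{j=1}^kj\delta\,\|\Phi(\theta)a_j-\varsigma\beta_j\theta\|^2\Big\},\qquad Z(a)=\int Q\dd\sigma\le1 .
\]
The prior on $a$ is $\pi_\varsigma(a)\propto e^{-\|a\|^2/2}Z(a)^n$.
The factor $Z(a)^n$ will cancel the normalising constant of the sampler.

\begin{lemma}\label{lem:prior}
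With $\pi_\varsigma$-probability $1-o(1)$, $\max_j\sup_\theta|G_{a_j}(\theta)|\le C\sqrt d$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\{\|a\|^2\le4kM\}$.
On $\mathcal A$, Jensen's inequality and \eqref{eq:Phi} give $\log Z\ge-C\delta d=-C/d$.
The standard Gaussian measure of $\mathcal A^c$ is at most $e^{-kM/2}$.
Hence $\pi_\varsigma(\mathcal A^c)\le2e^{Cn/d-kM/2}=o(1)$.

Let $\partial$ denote differentiation in $a$ along a unit vector $(v_1,\dots,v_k)$.
Concavity of $\log Q$ and Cauchy--Schwarz give
\[
\partial^2Q\le Q(\partial\log Q)^2\le2Q\log(1/Q)\sum_jj\delta\|\Phi(\theta)v_j\|^2\le k\delta\sum_j\|\Phi(\theta)v_j\|^2 .
\]
So on $\mathcal A$ we have $n\,\partial^2\log Z\le n\,\partial^2Z/Z\le nk\delta D/(MZ)\le1/2$.
Thus S2 applies, with parameter $1/2$, to $\pi_\varsigma$ conditioned on $\mathcal A$.

This conditioned law is invariant under simultaneous rotation of the $G_{a_j}$.
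The mean of $G_{a_j}$ is therefore a rotation invariant harmonic of positive degree, which is zero.
The map $a\mapsto G_{a_j}(\theta)$ is $1$-Lipschitz, so $|G_{a_j}(\theta)|>u$ with probability at most $2e^{-u^2/4}$.
By S5 there is a net of $e^{Cd}$ points of the sphere on which every homogeneous polynomial of degree $r$ attains half of its supremum norm.
A union bound completes the proof.
\end{proof}

Call $a$ \emph{good} if it satisfies the bound in Lemma~\ref{lem:prior}.
For good $a$, S5 gives $\|\Phi(\theta)a_j\|\le C\sqrt d$, and hence $|\log Q|\le C/d$ on the whole sphere.

\subsection{The Sign Cannot Be Detected}

Consider an idealised experiment.
Draw $a$ from $\pi_\varsigma$, draw $x^{(1)},\dots,x^{(n)}$ independently from $\tilde q(x)=\gamma(x)Q(\theta)/Z(a)$, and reveal these states together with
\[
w_i=\Phi(\theta_i)(a_1+\dots+a_k)+\varsigma\mu\,\theta_i,\qquad i=1,\dots,n .
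\]

\begin{lemma}\label{lem:sign}
The laws of $(x^{(i)},w_i)_{i\le n}$ for $\varsigma=1$ and $\varsigma=-1$ are within $o(1)$ in total variation.
\end{lemma}

\begin{proof}
The joint density of $a$ and the states is proportional to $e^{-\|a\|^2/2}\prod_i\gamma(x^{(i)})Q(\theta_i)$.
It is unchanged by $(a,\varsigma)\mapsto(-a,-\varsigma)$, so the law of the states does not depend on $\varsigma$.

Let $\Phi$, $\Theta$ and $w$ stack the $\Phi(\theta_i)$, $\theta_i$ and $w_i$, so that $K=\Phi\Phi^\top$ and $\|\Theta\|=\sqrt n$.
Given the states, the $a_j$ are independent Gaussians with precision $\Id+j\delta\Phi^\top\Phi$.
The vector $\Phi a_j$ has covariance $S_j=K(\Id+j\delta K)^{-1}$ and mean $\varsigma j\delta\beta_jS_j\Theta$.
By \eqref{eq:pf}, $w$ is Gaussian with covariance $\sum_jS_j$ and mean
\[
\varsigma\mu\,(\Id-K)^k\prod_{j=1}^k(\Id+j\delta K)^{-1}\,\Theta .
\]
Suppose that $\|K-\Id\|_\op\le d^{-k/2}$.
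Then the covariance is at least $\frac12\Id$, and the mean has norm at most $\mu d^{(\ell-k^2)/2}\le\mu$.
By Pinsker's inequality the two conditional laws are within $2\mu$.

It remains to show that this bound on $K$ holds with probability $1-o(1)$.
For good $a$ we have $Q/Z\le2$.
Rejection sampling with acceptance probability $Q/(2Z)$ then produces $\theta_1,\dots,\theta_n$ from among $4n$ independent draws from $\sigma$, except with probability $o(1)$.
In that case $K$ is a principal submatrix of the Gram matrix of those draws.
Now apply Lemmas~\ref{lem:gram} and~\ref{lem:prior} and Markov's inequality.
\end{proof}

\subsection{The Posteriors and Their Means}

Let $a$ be good; for other $a$ take $p=q=\gamma$.
Since $r$ is even,
\[
P(y)=G_{a_1+\dots+a_k}(y)+\varsigma\mu\|y\|^r
\]
is a homogeneous polynomial.
Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, and set
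\[
V(v)=\tfrac12\|v\|^2-\mu\,\chi(\|v\|^2)\,v_1P(v_2,\dots,v_d).
\]
By S5, the first $J$ derivatives of the second term have operator norm at most $C\mu\sqrt d=o(1)$.
So $V$ is admissible for large $d$.
Write $-NV(x/\sqrt N)=-\|x\|^2/2+W(x)$.
The function $W$ vanishes to first order at $0$ and has Hessian of operator norm $o(1)$, so $|W(x)|\le\|x\|^2/8$.
With $\mathcal B=\{\|x\|\le4\sqrt d\}$, it follows that
\begin{equation}\label{eq:tail}
\int_{\mathcal B^c}(1+\|x\|)(1+e^W)\gamma\le2e^{-2d}\int(1+\|x\|)e^{\|x\|^2/4}\gamma\le e^{-d}.
\end{equation}
Since $\alpha>1$, the cutoff equals one on $\mathcal B$ for large $d$.
On $\mathcal B$ we therefore have
\[
W(x)=A\,x_1P(y/\sqrt d),\qquad A=\mu\sqrt d\,(d/N)^{(r-1)/2},\qquad|P(y/\sqrt d)|\le C\sqrt d ,
\]
and in particular $|W|\le C\mu d^{3/2}$.

Take $q\propto pe^U$ with $U=\log Q-W1_{\mathcal B}$.
Then $|U|\le C/d$, so $(p,q)\in\cC_{\rm post}$.
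On $\mathcal B$ the density $q$ is proportional to $\tilde q$, and \eqref{eq:tail} shows that the two are within $Ce^{-d}$ in total variation.
On the sphere, $P$ has value $\theta_i\cdot w_i$ at $\theta_i$, and its spherical gradient there is $\lambda\{w_i-(\theta_i\cdot w_i)\theta_i\}$.
By homogeneity, $W(x^{(i)})$ and $\nabla W(x^{(i)})$ are functions of $(x^{(i)},w_i)$ that do not involve $\varsigma$.
Lemmas~\ref{lem:prior} and~\ref{lem:sign} now show that the two laws of the data, including the values of $V$, are within $o(1)$.

Finally we compute the mean.
The ball $\mathcal B$ is symmetric in $x_1$, and harmonics of positive degree have zero spherical average.
Hence
\[
\int_{\mathcal B}x_1e^W\gamma=\int_{\mathcal B}x_1\sinh(W)\,\gamma
=\varsigma\mu A\int_{\mathcal B}x_1^2\big(\|y\|^2/d\big)^{r/2}\gamma+O(A^3d^{3/2}).
\]
The last integral tends to one, and $A^2d^{3/2}\le\mu^2d^{5/2}=o(\mu)$.
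Together with \eqref{eq:tail} and $\int e^W\gamma\to1$, this gives $I(x_1)=\varsigma\mu A\{1+o(1)\}$, uniformly over good $a$.
By Lemma~\ref{lem:fuzzy},
\[
\cR_n(\cC_{\rm post})\ge\tfrac12\mu A\ge d^{-4k-(\alpha-1)(\ell+k+3)/2}\ge d^{-4\alpha k}\,n^{-(\alpha-1)/2}.
\]
The result follows since $k\le\frac32\sqrt\ell$.
\qed

\section{Proof of the Upper Bound in Theorem~\ref{thm:pert}}\label{app:up2}

The densities $p$, $q$ and $\gamma$ are within constant factors of one another.
In particular $p$ satisfies a Poincar\'e inequality with constant $C$.
Write $\cL=-\mathcal N+\nabla W\cdot\nabla$, where $\mathcal N=-\Delta+x\cdot\nabla$ multiplies the Hermite component $u_l$ of degree $l$ by $l$.
Since $\|\nabla^iu_l\|^2_{L^2(\gamma)}=l(l-1)\cdots(l-i+1)\|u_l\|^2_{L^2(\gamma)}$, the Sobolev norm $\|u\|_{H^j}^2=\sum_{i\le j}\|\nabla^iu\|^2_{L^2(\gamma)}$ is equivalent to $\sum_l(1+l)^j\|u_l\|_{L^2(\gamma)}^2$, with constants that depend only on $j$.

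\begin{lemma}\label{lem:approx2}
For $0\le j\le s$ and $u\in H^j$, the $L^2(q)$ distance from $u$ to $\cF_r$ is at most $C(r+1)^{-j/2}\|u\|_{H^j}$.
Moreover, $\|h\|_{L^4(q)}\le H\|h\|_{L^2(q)}$ on $\cF_r$, with $H=C3^{r/2}$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality and the Riesz theorem give $g$ with $\|g\|_{H^1}\le C\|u\|_{H^0}$ and $I(\nabla g\cdot\nabla\phi)=-I(\{u-I(u)\}\phi)$ for all $\phi\in H^1$.
Replacing $\phi$ by $\phi e^{-W}$ shows that, weakly,
\[
\mathcal Ng=\nabla W\cdot\nabla g-u+I(u).
\]
By the product rule, $\|g\|_{H^{i+2}}\le C(\|g\|_{H^{i+1}}+\|u\|_{H^i})$ for $i=0,\dots,j$.
Hence $\|g\|_{H^{j+2}}\le C\|u\|_{H^j}$.
Let $\tilde g$ be the Hermite truncation of $g$ at degree $r$.
Then
\[
\|u-I(u)-\cL\tilde g\|_{H^0}\le C\|g-\tilde g\|_{H^2}\le C(r+1)^{-j/2}\|g\|_{H^{j+2}},
\]
which proves the first claim.

Now let $h=c_0+\cL g$ with $g\in\mathcal P^r$.
We have $c_0=I(h)$, $I(\|\nabla g\|^2)=-I(\{g-I(g)\}h)$ and $\mathcal Ng=\nabla W\cdot\nabla g-h+c_0$.
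So $c_0$, $\nabla g$ and $\mathcal Ng$ have $L^2(\gamma)$ norms at most $C\|h\|_{L^2(q)}$.
Apply S1 to $\mathcal Ng$ and to each coordinate of $\nabla g$, and use $|h|\le|c_0|+|\mathcal Ng|+B\|\nabla g\|$.
\end{proof}

Take $r=\lfloor(R-1)/20\rfloor$, so that $r+1\ge R/20$.
We claim that
\begin{equation}\label{eq:mH}
m^2H^4\le Cn^{1/4}.
\end{equation}
This is clear if $r=0$.
Otherwise put $b=d/(20r)\ge400$.
Minimality of $R$ gives $b^{20r}<n$, while $m\le(3d/r)^r$ gives $m^2H^4\le C(180b)^{2r}\le Cb^{4r}$.

After subtracting a constant, $\|f\|_{H^s}+\|f\|_{L^4(q)}\le C$, by S2.
Let $\Pi$ be the $L^2(q)$ projection onto $\cF_r$, and let $\varepsilon=f-\Pi f$.
Lemma~\ref{lem:approx2} gives $\|\varepsilon\|_{L^2(q)}\le CR^{-s/2}$ and $\|\varepsilon\|_{L^4(q)}\le CH$.
The ratio $p/q$ is a bounded multiple of $e^{-U}$, and $\|e^{-U}-1\|_{H^t}\le C\tau$.
Since $\varepsilon$ is orthogonal to $\cF_r$, a second use of the lemma gives
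\begin{equation}\label{eq:bias}
|I(\varepsilon)|=\big|\langle\varepsilon,\,p/q-\Pi(p/q)\rangle_{L^2(q)}\big|\le C\tau R^{-(s+t)/2}.
\end{equation}

Let $\psi$ be an $L^2(q)$-orthonormal basis of $\cF_r$ with $\psi_1=1$.
Let $\hat\Sigma$ and $\bar z$ be the sample averages of $\psi\psi^\top$ and $\psi\varepsilon$, whose means are $\Id$ and $0$.
By \eqref{eq:mH},
\[
\E\|\hat\Sigma-\Id\|^2+\E\|\bar z\|^2\le Cm^2H^4/n\le Cn^{-3/4},\qquad\E\bar z_1^2\le CR^{-s}/n .
\]
The event $\|\hat\Sigma-\Id\|\le1/2$ is certain if $r=0$.
If $r\ge1$ then $n>(d/20)^{20}$, so the event has probability $1-o(1)$.
On it, $\IZV(f)-I(f)=-I(\varepsilon)+I(\psi)^\top\hat\Sigma^{-1}\bar z$.
Bessel's inequality gives $\|I(\psi)-e_1\|\le\|p/q-1\|_{L^2(q)}\le C\tau$, where $e_1$ is the first coordinate vector.
The error is therefore at most
\[
|I(\varepsilon)|+|\bar z_1|+2\|\hat\Sigma-\Id\|\|\bar z\|+C\tau\|\bar z\| .
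\]
By \eqref{eq:bias}, this has expectation at most $C(\rho+n^{-3/4}+\tau n^{-3/8})$, which is at most $C\rho$ because $R\le1+\log n$.
Markov's inequality completes the proof.
\qed

\section{Proofs of the Lower Bound in Theorem~\ref{thm:pert} and Corollary~\ref{cor:diag}}\label{app:low2}

The perturbation $W$ will be a ripple with a random phase.
A post-processor sees the slope of the ripple, but cannot tell whether upward slopes are wider or are just sampled more often.

Put $r=20R$, $\omega=\sqrt r$ and $D=d-1$.
Let $\Xi=\{\xi\in\{-1,0,1\}^D:\|\xi\|^2=r\}$ and $M=|\Xi|=2^r\binom Dr$.
Since $R\le d/400$,
\begin{equation}\label{eq:M}
\max(n,d)^{10}\le(d/R)^{10R}\le(d/r)^r\le M\le(2eD/r)^r\le e^{D/2}.
\end{equation}
On the torus $(\mathbb R/2\pi\mathbb Z)^D$, with its uniform probability measure, define
\[
G(\theta)=M^{-1/2}\sum_{\xi\in\Xi}\{a_\xi\cos(\xi\cdot\theta)+b_\xi\sin(\xi\cdot\theta)\},
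\]
where the coefficients $(a,b)$ are independent standard Gaussians.
Then $\|G\|_\infty\le\|(a,b)\|$ and $\|G\|_{L^2}\le M^{-1/2}\|(a,b)\|$.
Since $M^{-1}\sum_\xi\xi\xi^\top=(r/D)\Id$, the vector
\[
\Gamma(\theta)=\big(G(\theta),(D/r)^{1/2}\nabla G(\theta)\big)
\]
is standard Gaussian in $\mathbb R^d$ for each $\theta$.
Write $x=(x_1,y)$.
Let $\vartheta(y)$ be obtained by applying $2\pi$ times the standard Gaussian distribution function to each coordinate of $y$.
Under $\gamma$, $\vartheta(y)$ is uniform on the torus.

\subsection{A Modification with Bounded Derivatives}

\begin{lemma}\label{lem:modify}
There is a smooth random function $\hat G$ on the torus with $\|\nabla^j\hat G\|\le C\omega^j$ everywhere for $1\le j\le s+1$.
It equals $G$ on an open set whose complement has expected measure at most $4e^{-D/8}$.
\end{lemma}

\begin{proof}
The function $G_-(\theta)=\min_{z\in[-\pi,\pi]^D}\{G(\theta+z)+2\omega\|z\|\}$ is $2\omega$-Lipschitz.
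The difference $E=G-G_-$ lies between $0$ and $\Lambda=1+2\|G\|_\infty$.
Let $Z$ be standard Gaussian in $\mathbb R^D$.
Since $\E\{G(\theta+z)-G(\theta+z')\}^2\le(r/D)\|z-z'\|^2$, S4 and S2 give
\[
\E E(\theta)\le\E\max_z\{\omega D^{-1/2}Z\cdot z-2\omega\|z\|\}\le\pi\omega\,\E(\|Z\|-2\sqrt D)_+\le\pi e^{-D/2}.
\]

Define $TF(\theta)=\E_ZF(\theta+Z/\omega)$.
Gaussian integration by parts expresses the contraction of $\nabla^jTF(\theta)$ with a unit tensor as $\omega^j\E_Z[F(\theta+Z/\omega)P(Z)]$.
Here $P$ is a polynomial of degree $j\ge1$ with mean zero and variance at most $j!$.
By S2 it follows that $\|\nabla^jTG_-\|\le C\omega^j$.
By H\"older's inequality and S1, the function $h=TE\ge0$ satisfies
\[
\|\nabla^jh\|\le C\omega^j\{T(E^\nu)\}^{1/\nu}\le C\omega^j(\Lambda^{\nu-1}h)^{1/\nu},
\]
where we choose $\nu>1$ so that $2(\nu-1)/\nu=1/(s+1)$.
Wherever $\Lambda h\le2$, this gives $\|\nabla^j(\Lambda h)\|\le C\omega^j\Lambda^{1/(s+1)}$.

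Fix a smooth $\chi$ that is the identity on $(-\infty,1]$ and constant on $[2,\infty)$, and set
\[
\hat G=e^{1/2}\{TG_-+\Lambda^{-1}\chi(\Lambda h)\}.
\]
Each term in the chain rule for $\nabla^j\chi(\Lambda h)$ contains at most $s+1$ derivatives of $\Lambda h$ as factors, so $\|\nabla^j\hat G\|\le C\omega^j$.
All frequencies of $G$ have norm $\omega$, so $G=e^{1/2}TG=e^{1/2}(TG_-+h)$.
Thus $\hat G=G$ on $\{\Lambda h<1\}$.
The complement has measure at most $\min(1,\Lambda\int E)\le(\Lambda\int E)^{1/2}$.
Since $\E\Lambda\le4\sqrt M\le4e^{D/4}$, Cauchy--Schwarz finishes the proof.
\end{proof}

Each derivative $\nabla^i\vartheta$ is diagonal with bounded entries, so it is bounded as a linear map from $(\mathbb R^D)^{\otimes i}$ to $\mathbb R^D$.
The chain rule therefore has the following consequence.
If the partial derivatives of $F(u,g)$ of orders $1,\dots,s+1$ are bounded by $L$, then
\begin{equation}\label{eq:chain}
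\big\|\nabla_x^jF\big(\omega x_1,\hat G(\vartheta(y))\big)\big\|\le CL\omega^j,\qquad1\le j\le s+1 .
\end{equation}

\subsection{The Sampled Values Are Nearly Independent}

\begin{lemma}\label{lem:indep}
Let $Q(u,g)$ take values in $[1/2,2]$ and be $C$-Lipschitz in $g$.
Given $G$, draw $n$ independent states from the density proportional to $\gamma(x)Q(\omega x_1,G(\vartheta(y)))$, and put $\Gamma_i=\Gamma(\vartheta(y^{(i)}))$.
Then the law of $(x^{(i)},\Gamma_i)_{i\le n}$ is within $o(1)$ in total variation of $\nu^{\otimes n}$.
Here $\nu(x,\Gamma)\propto\gamma(x)\gamma(\Gamma)Q(\omega x_1,g)$ and $g$ is the first coordinate of $\Gamma$.
\end{lemma}

\begin{proof}
The normalising constant $Z$ of the sampling density lies in $[1/2,2]$ and is a $CM^{-1/2}$-Lipschitz function of $(a,b)$.
Let $Y=(Z/\E Z)^n$.
Jensen's inequality gives $\E Y\ge1$, and S2 gives $\E Y^2\le\E e^{2n(Z/\E Z-1)}\le e^{Cn^2/M}$.
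So $\E|Y-1|=o(1)$, and we may multiply the joint law by $Y$.

Let $\Sigma$ be the covariance of the stacked vector $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_n)$ when the states are held fixed and $G$ has its Gaussian law.
Multiply by $Y$ and integrate out $G$.
Where $\Sigma$ is non-singular, the resulting measure has density
\[
L=(\det\Sigma)^{-1/2}\exp\{-\tfrac12\boldsymbol\Gamma^\top(\Sigma^{-1}-\Id)\boldsymbol\Gamma\}
\]
with respect to $\nu^{\otimes n}$.
The diagonal blocks of $\Sigma$ are identities.
The block for two points $\theta,\theta'$ is $M^{-1}\sum_\xi v_\xi v_\xi^*e^{\mathrm i\xi\cdot(\theta-\theta')}$, with $v_\xi=(1,\mathrm i(D/r)^{1/2}\xi)$ and $\|v_\xi\|^2=d$.
By Parseval's identity its mean square norm is $d^2/M$ for independent uniform points.

Since $\nu\le4\gamma\otimes\gamma$, under $\nu^{\otimes n}$ we have $\E\|\Sigma-\Id\|^2\le16n^2d^2/M$ and $\E\|\boldsymbol\Gamma\|^2\le4nd$.
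When $\|\Sigma-\Id\|\le1/2$,
\[
|\log L|\le\|\Sigma-\Id\|\big(\sqrt{nd}+\|\boldsymbol\Gamma\|^2\big).
\]
This is $O_P(n^2d^2M^{-1/2})=O_P(1/d)$ by \eqref{eq:M}.
Hence $\int(1-L)_+\dd\nu^{\otimes n}=o(1)$, where we set $L=0$ if $\Sigma$ is singular.
The total variation distance is at most this integral plus $\E|Y-1|$.
\end{proof}

\subsection{The Two Priors}

Let $A=c_1\omega^{-s-1}$ and $0<\eta\le c_2$, where $c_1$ and $c_2$ are small constants.
Define
\[
\kappa_0(\phi)=\phi,\qquad\kappa_1(\phi)=\phi+\eta e^{-\phi^2/(2r)}\cos\phi,\qquad S(\phi)=\int_0^\phi\{\sin\kappa_1(z)-\sin z\}\dd z .
\]
Then $|S|\le2\eta\omega$, and the derivatives of $S$ of each fixed positive order are $O(\eta)$.
Taylor's theorem gives
\begin{equation}\label{eq:S}
S'(\phi)\ge\tfrac12\eta\,e^{-\phi^2/(2r)}\cos^2\phi .
\end{equation}

For $g$ standard Gaussian, let $\varrho_j(u,\cdot)$ be the periodic density of $\kappa_j(u+g)$ modulo $2\pi$.
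With $\lambda_j=\kappa_j^{-1}$ and $\gamma$ the univariate Gaussian density,
\[
\varrho_j(u,z)=\sum_{l\in\mathbb Z}\gamma\big(\lambda_j(z+2\pi l)-u\big)\lambda_j'(z+2\pi l).
\]
The function $\lambda_1(z)-z$ and its derivatives of each fixed order are $O(\eta)$.
So $\gamma(\lambda_1(z)-u)\lambda_1'(z)-\gamma(z-u)$, together with its partial derivatives up to order $s+1$, is bounded by $C\eta e^{-|z-u|}$.
Summing over $l$ and using $\varrho_0\ge\gamma(\pi)$ gives $\|\log(\varrho_0/\varrho_1)\|_{C^{s+1}}\le C\eta$.

For $j\in\{0,1\}$ and $\phi=u+g$, define functions of $(u,g)$ by
\[
W_j=A\{-\cos\phi+jS(\phi)\},\qquad
Q_j=e^{-A\cos\kappa_j(\phi)}\,\frac{\varrho_0(u,\kappa_j(\phi))}{\varrho_j(u,\kappa_j(\phi))},\qquad
U_j=\log Q_j-W_j .
\]
Then $U_0=0$, and $\|U_1\|_{C^{s+1}}\le C\eta$ because $A\omega\le1$.
Both $Q_j$ satisfy the conditions of Lemma~\ref{lem:indep}.
To obtain the $j$th prior, substitute $u=\omega x_1$ and $g=\hat G(\vartheta(y))$, and take
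\[
p_j\propto\gamma e^{W_j},\qquad q_j\propto\gamma Q_j\propto p_je^{U_j}.
\]
As functions of $x$, \eqref{eq:chain} gives
\begin{equation}\label{eq:class}
\|W_j\|_{C^{s+1}}\le Cc_1\le B,\qquad|U_1|\le C\eta,\qquad\|U_1\|_{C^t}\le C\eta\omega^t .
\end{equation}

\paragraph{The data.}
By Lemma~\ref{lem:modify}, replacing $\hat G$ by $G$ changes the law of the data by at most $Cne^{-D/8}=o(1)$.
After this replacement, the score is
\[
\nabla\log p_j(x)=-x+A\sin(z)\,\nabla_x\{\omega x_1+G(\vartheta(y))\},\qquad z=\kappa_j(\phi)\bmod2\pi .
\]
This is a function of $(x,z,\nabla G(\vartheta(y)))$ that does not involve $j$.
Consider the law $\nu$ of Lemma~\ref{lem:indep} with $Q=Q_j$.
Under it, $\nabla G$ is independent of $(x,z)$ and has a fixed Gaussian law, and $(x,z)$ has density proportional to $\gamma(x)\varrho_0(\omega x_1,z)e^{-A\cos z}$.
None of this depends on $j$.
The two laws of the data are therefore within $o(1)$.

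\paragraph{The means.}
Replacing $\hat G$ by $G$ changes $\int x_1e^{W_j}\gamma$ and $\int e^{W_j}\gamma$ by at most $Ce^{-D/8}$ in mean absolute value.
After the replacement, both integrals are $CM^{-1/2}$-Lipschitz in $(a,b)$.
By S2, \eqref{eq:M} and $r\le20(1+\log n)$, under the $j$th prior
\begin{equation}\label{eq:conc}
\E|I(x_1)-\mu_j|\le C(M^{-1/2}+e^{-D/8})=o(\omega^{-s}n^{-1/2}),\qquad\mu_j=\frac{\E[x_1e^{W_j}]}{\E[e^{W_j}]} .
\end{equation}
In the definition of $\mu_j$, the variables $x_1$ and $g$ are independent standard Gaussians.
Thus $\phi$ has variance $1+r$ and $\E[x_1\mid\phi]=\omega\phi/(1+r)$.
By symmetry $\mu_0=0$.
Since $\phi S(\phi)\ge0$ and $AS$ is bounded,
\[
\E[\phi e^{W_1}]=\E\big[\phi\,e^{-A\cos\phi}(e^{AS(\phi)}-1)\big]\ge cA\,\E[\phi S(\phi)]=cA(1+r)\,\E S'(\phi).
\]
A Gaussian has positive Fourier transform, so $\E[e^{-\phi^2/(2r)}\cos^2\phi]\ge\frac12\E e^{-\phi^2/(2r)}\ge1/(2\sqrt3)$.
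With \eqref{eq:S} we conclude that
\begin{equation}\label{eq:sep}
\mu_1-\mu_0\ge cA\omega\eta\ge c\,\eta\,\omega^{-s}.
\end{equation}

\paragraph{Conclusion.}
Choose $\eta=c_2\max(\tau\omega^{-t},n^{-1/2})$.
If the first term attains the maximum, then \eqref{eq:class} shows that both priors are supported on $\cC_{\rm pert}$ when $c_2$ is small.
Otherwise replace $q_1$ by $p_1$, which places the second prior in $\cC_{\rm pert}$.
Since $|U_1|\le C\eta$, the Kullback--Leibler divergence between $q_1$ and $p_1$ is at most $C\eta^2$.
By Pinsker's inequality, this replacement changes the law of the data by at most $C\sqrt n\,\eta=Cc_2\le0.05$.

In either case, \eqref{eq:conc} and \eqref{eq:sep} show that for $d\ge d_0$ the hypotheses of Lemma~\ref{lem:fuzzy} hold with $b=\epsilon=\mu_1/5\ge c\rho$.
This proves the lower bound.
\qed

\begin{proof}[Proof of Corollary~\ref{cor:diag}]
Use the same priors and consider the interval $[\hat I-\hat D,\hat I+\hat D]$.
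Under the first prior it meets $(-\infty,b]$ with probability at least $0.85$.
Under the second it meets $[b+3\epsilon,\infty)$ with probability at least $0.85$, so under the first it does so with probability at least $0.75$.
Hence $2\hat D\ge3\epsilon$ with probability at least $0.6$ under the first prior.
That prior is supported on pairs with $q=p$, and so one such pair has the stated property.
\end{proof}

\end{document}
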